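\documentclass[final,11pt,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{Extremal Indices of Sums of Dependent Heavy-Tailed Series:\\ the Exact Range and Bin Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider finitely many jointly stationary nonnegative series with equivalent regularly varying tails of index $k$ and with given positive extremal indices. We find all values that the extremal index of their sum, with given positive weights, can take. Neither mixing nor joint regular variation is assumed. The values form a closed interval. Its upper endpoint is explicit, and so is its lower endpoint for $k\le1$ or for two series. For $k>1$ the lower endpoint solves a finite-dimensional packing problem. Even when each series is i.i.d., it is strongly NP-hard to compute, and in that case its reciprocal tends to a bin covering number of the weights as $k\to\infty$. We also prove a sharp inequality between the extremal indices of the sum and the maximum, and apply the results to an array model of PageRank.
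\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S1}

Weighted sums and maxima of heavy-tailed series describe portfolio losses, aggregated traffic and the influence of nodes in networks. Markovich and Rodionov \cite{MR} showed, under growth conditions on the number of terms, that both inherit the extremal index of the heaviest series when that series is unique. Markovich \cite{M21,M22} allowed several equally heavy series. The answer then depends on how these series are coupled, which in applications is usually unknown.

Let $\{Y_{n,i}: n\ge1,\ 1\le i\le d\}$, $d\ge2$, be an array of nonnegative random variables (r.v.s). Rows are indexed by the time $n$, and each column is one series. For weights $z_1,\dots,z_d>0$ put
\[
Y_n(z)=z_1Y_{n,1}+\dots+z_dY_{n,d},\qquad Y_n^*(z)=\max(z_1Y_{n,1},\dots,z_dY_{n,d}).
\]

\begin{definition}[\cite{LLR}]\label{D1}
A stationary sequence $\{T_n\}$ has extremal index $\theta\in[0,1]$ if for every $\tau>0$ there are thresholds $u_n(\tau)$ with
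\[
nP\{T_1>u_n(\tau)\}\to\tau,\qquad P\{\max(T_1,\dots,T_n)\le u_n(\tau)\}\to e^{-\theta\tau}.
\]
\end{definition}

Under the usual regularity conditions, $1/\theta$ is the limiting mean size of a cluster of exceedances. Throughout, we fix $\theta_1,\dots,\theta_d\in(0,1]$ and a distribution function $F$ on $[0,\infty)$ with $\overline F(x)=1-F(x)=\ell(x)x^{-k}$, where $k>0$ and $\ell$ is slowly varying.

\begin{definition}\label{D2}
The array is \emph{admissible} if its rows form a strictly stationary sequence and, for each $i$, $P\{Y_{n,i}>x\}\sim\overline F(x)$ as $x\to\infty$ and column $i$ has extremal index $\theta_i$.
\end{definition}

Tails equivalent to $c_i\overline F(x)$, $c_i>0$, are covered by replacing $z_i$ with $c_i^{1/k}z_i$. For independent columns the following is known.

\begin{theorem}[\cite{Gold,M21}]\label{T1}
If the columns of an admissible array are mutually independent, then $Y_n(z)$ and $Y_n^*(z)$ both have the extremal index
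\begin{equation}\label{ind}
\sum_{i=1}^d\theta_iz_i^k\Big/\sum_{i=1}^dz_i^k .
\end{equation}
\end{theorem}

We ask what replaces \eqref{ind} when nothing is assumed about the dependence between the columns: \emph{which numbers are the extremal index of $Y_n(z)$ for some admissible array?} We denote the set of these numbers by $\Theta$.

For maxima, the corresponding question belongs to the theory of the multivariate extremal index \cite{Nan,SW}. For stationary max-stable arrays, the sharp bounds of Ehlert and Schlather \cite{ES} place the extremal index $\theta^*$ of $Y^*_n(z)$ in the range
\begin{equation}\label{ES}
\frac{\max_i\theta_iz_i^k}{\sum_iz_i^k}\le\theta^*\le
\frac{\sum_i\theta_iz_i^k}{\sum_i\theta_iz_i^k+\max_i(1-\theta_i)z_i^k}.
\end{equation}
See \cite{FF} for bounds that use further joint information. The extremal index of a sum can be computed once a suitable joint model is specified \cite{DR,BS}. Under unknown dependence, sharp bounds are available for the tail of a jointly regularly varying sum: the extreme cases are independence and comonotonicity, in an order that reverses at $k=1$ \cite{ELW,MRu,KK}. We know of no such result for its extremal index.

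Our first aim is to determine $\Theta$ for all $d$, $k$, $z$ and $\theta_1,\dots,\theta_d$. For $k>1$ the answer has a feature that is absent from \eqref{ES} and from the tail bounds. To produce long clusters, light columns must form groups whose extremes occur simultaneously and add up to the height of the heaviest column. This is a randomized form of the bin covering problem \cite{AJKL}, and it makes the lower endpoint NP-hard to compute. Hardness results for two static dependence problems, complete mixability and the realization of tail dependence matrices, were obtained in \cite{Haus,JNS}.

Our second aim is to find how far apart the extremal indices of $Y_n(z)$ and $Y_n^*(z)$ can be. In \cite{M21} these two sequences model PageRank and the Max-Linear Model of nodes whose followers belong to several communities.

Section \ref{S2} contains the main results and Section \ref{S3} the application to networks. Section \ref{S4} discusses their scope. All proofs are in Section \ref{S5}.

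\section{The Range of the Extremal Index}\label{S2}

We split the tail mass $z_i^k$ of each weighted column into the part carried by the peaks of its clusters and the remaining part:
\[
a_i=\theta_iz_i^k,\qquad b_i=(1-\theta_i)z_i^k .
\]
For a nonnegative vector $x$ we write
\[
|x|=\sum_ix_i,\qquad H(x)=\Big(\sum_ix_i^{1/k}\Big)^k,\qquad x(J)=\sum_{i\in J}x_i .
\]
Powers of vectors and inequalities between vectors are understood coordinatewise.

\begin{theorem}\label{T2}
The set $\Theta$ is a closed interval $[\theta_-,\theta_+]$ that does not depend on $\ell$. Its upper endpoint is
\begin{equation}\label{up}
\theta_+=\frac{|a|}{|a|+H(b)}\quad\text{if }k\le1,\qquad
\theta_+=\frac{H(a)}{H(a)+|b|}\quad\text{if }k\ge1 .
\end{equation}
If $k\le1$, then $\theta_-=\max_ia_i/|a+b|$. Every point of $\Theta$ is attained by a strongly mixing admissible array whose entries have exactly the distribution $F$. For an interior point the array can be taken $m$-dependent for some $m$.
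\end{theorem}

\begin{remark}\label{R1}
For $k=1$ the upper endpoint is \eqref{ind}, so dependence between the columns can only lower the index. The proof also shows that \eqref{ES} is the exact range for maxima over all admissible arrays, without max-stability or mixing.
\end{remark}

To describe $\theta_-$ for $k>1$, we regard a nonnegative matrix $Q=(q_{t,i})$ with $d$ columns and finitely many rows as the shape of one cluster. Put
\begin{equation}\label{abL}
a_i(Q)=\max_tq_{t,i}^k,\qquad b_i(Q)=\sum_tq_{t,i}^k-a_i(Q),\qquad
L(Q)=\sum_t\Big(\sum_iq_{t,i}\Big)^k .
\end{equation}
Let $\mathcal Q$ be the set of nonnegative $d\times d$ matrices whose row sums are at most $1$. Multiplying all weights by a constant does not change $\Theta$, so the normalizations below entail no loss of generality.

\begin{theorem}\label{T3}
Let $k>1$ and $\max_ia_i=1$. Then $1/\theta_-$ equals
\begin{equation}\label{Lam}
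\Lambda(a,b)=\max\big\{EL(Q)+H(b-Eb(Q)):\ Ea(Q)\le a,\ Eb(Q)\le b\big\},
\end{equation}
where $Q$ ranges over the random elements of $\mathcal Q$. It suffices to consider $Q$ with at most $2d+2$ values.
\end{theorem}

\begin{corollary}\label{C1}
Let $k>1$ and $\max_ia_i=1$.
\begin{enumerate}
\item If $a_1=\dots=a_d$, then $1/\theta_-=d+H(b)$.
\item If $d=2$ and $a_1=1$, then
\[
1/\theta_-=1+H(r_0,a_2)+H(b_1-r_0,b_2),\qquad r_0=\min\{\theta_2b_1,\,(1-a_2^{1/k})^k\}.
\]
\item For every $d$, with $s=\sum_ia_i^{1/k}$, we have $s/2+H(b)\le1/\theta_-\le2^{k-1}(s+H(b))$.
\end{enumerate}
\end{corollary}

Thus $\theta_-$ is explicit up to a factor that does not depend on $d$. Its exact value is combinatorial even when no column has clusters of its own. Let $\kappa(z)$ be the \emph{bin covering number}, that is, the largest number of disjoint sets $J\subset\{1,\dots,d\}$ with $z(J)\ge1$. The letter $\mathcal P$ denotes a partition of $\{1,\dots,d\}$.

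\begin{theorem}\label{T4}
Let $k>1$, $\theta_1=\dots=\theta_d=1$ and $\max_iz_i=1$. Then $\Theta=[\theta_-,1]$, and every point of $\Theta$ is attained by an $m$-dependent array each of whose columns is an i.i.d.\ sequence with distribution $F$. Moreover,
\begin{align}
\frac1{\theta_-}&=\max\Big\{E\sum_{J\in\mathcal P}x(J)^k:\ x(J)\le1\text{ for }J\in\mathcal P,\ \ Ex_i^k\le z_i^k\text{ for all }i\Big\}\label{primal}\\
&=\inf_{w\in(0,\infty)^d}\Big\{\sum_iz_i^kw_i^{1-k}+\max_{\mathcal P}\sum_{J\in\mathcal P}\big(1-w(J)^{1-k}\big)_+\Big\},\label{dual}
\end{align}
where the maximum in \eqref{primal} is over random pairs $(\mathcal P,x)$ with $x\in[0,1]^d$. In addition:
\begin{enumerate}
\item $\kappa(z)\le1/\theta_-\le|z|$, and $1/\theta_-=|z|$ if and only if the weights can be partitioned into groups each of which has sum exactly $1$;
\item $1/\theta_-$ is nonincreasing in $k$, tends to $|z|$ as $k\downarrow1$, and tends to $\kappa(z)$ as $k\to\infty$.
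\end{enumerate}
\end{theorem}

\begin{corollary}\label{C2}
Fix $k>1$ and let all $\theta_i=1$. Given $d$ and rational weights with $\max_iz_i=1$, it is strongly NP-complete to decide whether $1/|z|\in\Theta$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\theta_-$ with relative error $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.
\end{corollary}

\begin{example}\label{E1}
In Theorem \ref{T4} take $z=(1,s,s)$ with $1/2<s<1$. Then
\[
1/\theta_-=3-\frac{1-s^k}{1-2^{-k}} .
\]
This value is reached in \eqref{primal} by mixing two configurations in the proportion that gives $Ex_2^k=s^k$. One is $x=(1,1,1)$ with three singletons, and the other is $x=(1,\frac12,\frac12)$ with the groups $\{1\},\{2,3\}$. The matching upper bound follows from \eqref{dual} with $w_1\to\infty$ and $w_2^{1-k}=w_3^{1-k}=1/(2-2^{1-k})$. A nonrandom pair gives at most $\max(2,1+2s^k)$, so randomization is necessary.
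\end{example}

We next compare the sum and the maximum of the same array.

\begin{theorem}\label{T5}
If $Y_n(z)$ and $Y_n^*(z)$ have extremal indices $\theta$ and $\theta^*$ for an admissible array, then
\begin{equation}\label{odds}
d^{-k}\,\theta^*(1-\theta)\le\theta(1-\theta^*)\le d^{k}\,\theta^*(1-\theta).
\end{equation}
Conversely, every pair $(\theta,\theta^*)\in(0,1]^2$ that satisfies \eqref{odds} occurs for an admissible array with equal weights and a suitable common value of $\theta_1,\dots,\theta_d$.
\end{theorem}

In other words, the odds $\theta/(1-\theta)$ and $\theta^*/(1-\theta^*)$ differ at most by the factor $d^k$. Either index can be the larger one.

\begin{example}\label{E2}
Let $\{\xi_n\}$ be i.i.d.\ with distribution $F$, let $Y_{n,1}=Y_{n,2}=\xi_{n-1}$ and $Y_{n,3}=\xi_n$, and take $z=(\frac12,\frac12,1)$. Then $Y_n(z)=\xi_{n-1}+\xi_n$ has extremal index $1/2$, while $Y_n^*(z)=\max(\xi_{n-1}/2,\xi_n)$ has extremal index $1/(1+2^{-k})$. For $u_n\to\infty$, the probability that some weighted column exceeds $u_n$ by time $n$ while the third does not is at most $\overline F(2u_n)\to0$. So the dominance condition of \cite[Theorem 3, item 2]{M21} holds, yet neither index equals $\theta_3=1$. That condition identifies the limit law of the largest weighted entry. It does not identify the extremal index, because Definition \ref{D1} chooses the thresholds from the tail of the aggregated sequence.
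\end{example}

\section{Application to Random Networks}\label{S3}

We use the array model of \cite{M21}. Row $n$ corresponds to a root node, and $Y_{n,i}$ is the rank passed to that root by community $i$. It is zero if the root has no follower in that community. The first $d$ communities have the heaviest tails. With damping factor $c\in(0,1)$, the PageRank and the Max-Linear Model of the root are
\begin{equation}\label{PR}
S_n=c\sum_{i=1}^dY_{n,i}+R_n,\qquad S_n^*=\max\Big(c\max_{i\le d}Y_{n,i},\,R_n^*\Big).
\end{equation}
Here $R_n$ is the sum, and $R_n^*\le R_n$ the maximum, of the remaining nonnegative terms. These are the personalization term and the contributions of a random number of other communities. We assume that
\begin{equation}\label{rem}
P\{R_n>x\}=o(\overline F(x)),\qquad x\to\infty .
\end{equation}
This plays the role of the conditions on the lighter columns and on their number in \cite{MR,M21}.

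\begin{theorem}\label{T6}
Let $(Y_{n,1},\dots,Y_{n,d},R_n,R_n^*)_{n\ge1}$ be stationary, let \eqref{rem} hold, and let the array be admissible with $\theta_1=\dots=\theta_d=\vartheta$. The possible extremal indices of $S_n$ form the interval
\[
\left[\frac{\vartheta}{d\vartheta+d^{\max(k,1)}(1-\vartheta)},\ \
\frac{d^{|k-1|}\vartheta}{d^{|k-1|}\vartheta+1-\vartheta}\right],
\]
and those of $S_n^*$ form the interval $[\vartheta/d,\ d\vartheta/(d\vartheta+1-\vartheta)]$. When both indices exist, they satisfy \eqref{odds}.
\end{theorem}

For instance, let $d=10$, $k=3$ and $\vartheta=1/2$. Independent communities give the index $1/2$ for both influence measures. Under arbitrary dependence the range is $[1/20,\,10/11]$ for the Max-Linear Model and $[1/1010,\,100/101]$ for PageRank. In general, for $k>1$ and $\vartheta<1$, the largest reciprocal index grows like $d^k$ for PageRank and only like $d$ for the Max-Linear Model.

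\section{Conclusions and discussion}\label{S4}

For a fixed number of series with equivalent regularly varying tails, we have found the exact range of the extremal index of a weighted sum in terms of the indices of its terms. The lower endpoint changes its nature at $k=1$. For $k\le1$, merging simultaneous extremes does not increase their total $k$th power, and the endpoint is the same as for maxima. For $k>1$ merging does increase it, and the best way to merge is a packing problem.

The bounds apply whenever the index of the sum exists. We do not claim that it exists for every admissible array. Theorem \ref{T6} concerns the model \eqref{PR}, and we do not claim that the extreme couplings arise from the PageRank equations of a particular random graph. We also leave open the range when the whole law of each column is prescribed, except for i.i.d.\ columns with a common distribution, where it equals $\Theta$ (see Lemma \ref{L2}).

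\section{Proofs}\label{S5}

\subsection{Reduction to a convex cone}

Let $\mathcal H$ consist of the following $d+2$ functions on $[0,\infty)^d$: the coordinates, the sum $\Sigma$ and the maximum. For a finite nonnegative matrix $Q$ with rows $q_t\in[0,\infty)^d$ and for $h\in\mathcal H$ put
\begin{equation}\label{AB}
A_h(Q)=\max_th(q_t)^k,\qquad
B_h(Q)=\sum_th(q_t)^k-A_h(Q)=\min_s\sum_{t\ne s}h(q_t)^k .
\end{equation}
Let $\sigma(Q)=(A_h(Q),B_h(Q))_{h\in\mathcal H}\in\mathbb R^{2d+4}$. For any vector $\sigma=(A_h,B_h)_{h\in\mathcal H}$, we write $(A,B)$ for the pair that belongs to the sum and $(A^*,B^*)$ for the pair that belongs to the maximum. We say that $\sigma$ has \emph{margins} $(a,b)$ if the pair that belongs to the $i$th coordinate is $(a_i,b_i)$ for each $i$. Thus $\sigma(Q)$ has margins $(a(Q),b(Q))$, and $A(Q)+B(Q)=L(Q)$.

Let $K_0$ be the set of finite sums of vectors $\sigma(Q)$. It is a convex cone, since $\sigma(\lambda Q)=\lambda^k\sigma(Q)$. Let $K$ be its closure. For $y\in[0,\infty)^d$ let $\delta(y)$ be the vector with $A_h=0$ and $B_h=h(y^{1/k})^k$. Then
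\begin{equation}\label{flat}
\delta(y)=\lim_{N\to\infty}\sigma(Q_{y,N}),
\end{equation}
where $Q_{y,N}$ has $N$ rows equal to $(y/N)^{1/k}$. The vector $\delta(y)$ has margins $(0,y)$, $B=H(y)$ and $B^*=\max_iy_i$. Let $K_1$ be the convex cone of finite sums of vectors $\sigma(Q)$ and $\delta(y)$, so that $K_0\subset K_1\subset K$. The subsets with margins $(a,b)$ are denoted by $K_0(a,b)$, $K_1(a,b)$ and $K(a,b)$.

The first lemma replaces joint regular variation and mixing by an average over many thresholds.

\begin{lemma}\label{L1}
For each admissible array there is $\sigma\in K(a,b)$ with the following properties. If $Y_n(z)$ has an extremal index, it equals $A/(A+B)$. If $Y_n^*(z)$ has an extremal index, it equals $A^*/(A^*+B^*)$.
\end{lemma}

\begin{proof}
Choose $u_n$ with $n\overline F(u_n)\to1$ and put $x_t=(z_1Y_{t,1},\dots,z_dY_{t,d})/u_n$ for $t\le n$. For $h\in\mathcal H$ and $v>0$ let
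\[
\tau_n^h(v)=nP\{h(x_1)>v\},\qquad \pi_n^h(v)=P\{\max_{t\le n}h(x_t)>v\}\le\tau_n^h(v).
\]
We have $h\le\Sigma$, and $\Sigma(x)>v$ forces a coordinate of $x$ to exceed $v/d$. Hence
\begin{equation}\label{C}
\limsup_n\tau_n^h(v)\le Cv^{-k},\qquad C=d^k\sum_iz_i^k .
\end{equation}
Fix $V>1$ and write $\langle f\rangle=\int_1^Vkv^{k-1}f(v)\,dv$.

Let $Q_{n,V}$ be the random $n\times d$ matrix with rows $q_t=x_t\mathbf 1\{1<\Sigma(x_t)\le V\}$. Then
\begin{align*}
EA_h(Q_{n,V})&=\int_0^Vkv^{k-1}P\{\max_th(q_t)>v\}\,dv,\\
E(A_h+B_h)(Q_{n,V})&=\int_0^Vkv^{k-1}\,nP\{h(q_1)>v\}\,dv .
\end{align*}
The interval $(0,1)$ contributes at most $\tau_n^\Sigma(1)$ to either integral. For $v\ge1$ the events $\{h(q_t)>v\}$ and $\{h(x_t)>v\}$ differ only if $\Sigma(x_t)>V$. So the two integrals differ from $\langle\pi_n^h\rangle$ and $\langle\tau_n^h\rangle$, respectively, by at most
\begin{equation}\label{err}
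\tau_n^\Sigma(1)+V^k\tau_n^\Sigma(V)\le2C+o(1),\qquad n\to\infty .
\end{equation}

Suppose that the sequence $h(z_1Y_{n,1},\dots,z_dY_{n,d})$ has extremal index $\theta_h$. Then, for each $v$,
\[
\pi_n^h(v)-\big(1-e^{-\theta_h\tau_n^h(v)}\big)\to0 .
\]
It is enough to check this along subsequences on which $\tau_n^h(v)$ has a limit $\tau$. For $\tau=0$ both terms tend to zero. For $\tau>0$, replacing $vu_n$ by the threshold $u_n(\tau)$ of Definition \ref{D1} changes $\pi_n^h(v)$ by at most $|\tau_n^h(v)-\tau|+o(1)$, and the claim follows.

Now use $0\le y-(1-e^{-y})\le y^2/2$, the bound \eqref{C} and $\int_1^\infty kv^{-k-1}dv=1$. All functions involved are bounded on $[1,V]$ uniformly in $n$, so Fatou's lemma gives
\begin{equation}\label{lin}
\limsup_n\big|\langle\pi_n^h\rangle-\theta_h\langle\tau_n^h\rangle\big|\le C^2/2 .
\end{equation}
If $h$ is the $i$th coordinate, then $\theta_h=\theta_i$ and $\langle\tau_n^h\rangle\to z_i^k\,k\log V$. For every $h$ we have $\limsup_n\langle\tau_n^h\rangle\le Ck\log V$.

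The bounds in \eqref{err} and \eqref{lin} do not depend on $V$. Choose $n(V)$ so large that these bounds and the last two limit relations hold up to an additive error of $1$, and put
\[
\sigma_V=\frac{E\sigma(Q_{n(V),V})}{k\log V}.
\]
Then $\sigma_V\in K$, because $K$ is a closed convex cone, and $\sigma_V$ stays bounded as $V\to\infty$. Any limit point $\sigma$ has margins $(a,b)$ and satisfies $A_h=\theta_h(A_h+B_h)$ whenever $\theta_h$ exists. Finally, $A\ge A^*\ge a_1>0$, so the ratios are well defined.
\end{proof}

The converse uses the multivariate maxima of moving maxima of Smith and Weissman \cite{SW}, together with a sequence of extremal index zero in the spirit of \cite{DO}.

\begin{lemma}\label{L2}
For each $\sigma\in K_1(a,b)$ there is a strongly mixing admissible array, with entries of distribution $F$, for which $Y_n(z)$ and $Y_n^*(z)$ have extremal indices $A/(A+B)$ and $A^*/(A^*+B^*)$. If $\sigma\in K_0$, the array can be taken $m$-dependent. If $b=0$, then $\sigma\in K_0$ and each column of this array is i.i.d.
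\end{lemma}

\begin{proof}
Let $\Phi(x)=\exp(-x^{-k})$, $x>0$. Consider the Markov chain $\{\eta_n\}$ that jumps from $x$ with probability $p(x)=1/(1+x)$ and otherwise stays at $x$. At a jump, the new state is drawn from the law proportional to $p\,d\Phi$. This chain is aperiodic, Harris recurrent and reversible with respect to $\Phi$, so its stationary version is strongly mixing. For $v_n=vn^{1/k}$, $v>0$, a union bound over the jumps gives
\begin{equation}\label{zero}
P\{\max_{t\le n}\eta_t>v_n\}\le(1-\Phi(v_n))\Big(1+\frac n{1+v_n}\Big)\to0 .
\end{equation}

Write $\sigma=\sum_j\sigma(Q^{(j)})+\sum_l\delta(y^{(l)})$. Take i.i.d.\ r.v.s $\xi_n^{(j)}$, $n\in\mathbb Z$, with law $\Phi$, and copies $\eta^{(l)}$ of the stationary chain, all mutually independent. Define
\[
X_{n,i}=\max\Big(\max_{j,t}q^{(j)}_{t,i}\xi^{(j)}_{n-t},\ \max_l\,(y_i^{(l)})^{1/k}\eta_n^{(l)}\Big),\qquad
Y_{n,i}=g(X_{n,i}/z_i),
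\]
where $g=F^{\leftarrow}\circ\Phi$ and $F^{\leftarrow}$ is the quantile function. Since $a_i+b_i=z_i^k$, the r.v.\ $X_{n,i}/z_i$ has law $\Phi$, and $Y_{n,i}$ has law $F$. The array is stationary and strongly mixing. It is $m$-dependent if there are no terms $\delta(y^{(l)})$. If $b=0$, these terms vanish and each column of each $Q^{(j)}$ has at most one nonzero entry. The r.v.s $X_{1,i},X_{2,i},\dots$ then use disjoint sets of the $\xi$'s and are independent.

Fix $h\in\mathcal H$ and put $T_n=h(z_1Y_{n,1},\dots,z_dY_{n,d})$. Let $T_n'$ be the maximum and $T_n''$ the sum of the independent r.v.s $h(q_t^{(j)})\xi^{(j)}_{n-t}$ and $h((y^{(l)})^{1/k})\eta_n^{(l)}$. As $h$ is monotone, homogeneous and subadditive, $T_n'\le h(X_n)\le T_n''$. The tail of a finite sum of independent nonnegative regularly varying r.v.s is equivalent to the sum of their tails \cite{JM}. So both $T_n'$ and $T_n''$ have tails equivalent to $(A_h+B_h)x^{-k}$.

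The function $g$ is nondecreasing and regularly varying of index $1$. Hence $g(\lambda x)/g(x)\to\lambda$ as $x\to\infty$, uniformly for bounded $\lambda>0$. The coordinates of $X_n$ on which $h$ depends are at most $h(X_n)$. It follows that $T_n/g(h(X_n))\to1$ uniformly as $h(X_n)\to\infty$, and that $T_n$ is bounded when $h(X_n)$ is bounded. For $\varepsilon\in(0,1)$ and large $n$ we therefore have
\[
\{T_1'>(1+\varepsilon)v_n\}\subset\{T_1>g(v_n)\}\subset\{T_1''>(1-\varepsilon)v_n\}.
\]
The event $\{T_1'>v_n\}$ lies between the same two events. Thus its symmetric difference with $\{T_1>g(v_n)\}$ has probability $o(1/n)$.

For each $j$, the maximum $\max_{t\le n}T_t'$ involves $n+O(1)$ of the r.v.s $\xi^{(j)}_s$. Their coefficients are at most $A_h(Q^{(j)})^{1/k}$, with equality for all but $O(1)$ of them. Together with \eqref{zero} this gives
\[
nP\{T_1>g(v_n)\}\to(A_h+B_h)v^{-k},\qquad P\{\max_{t\le n}T_t\le g(v_n)\}\to\exp(-A_hv^{-k}).
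\]
So $\{T_n\}$ has extremal index $A_h/(A_h+B_h)$. For the $i$th coordinate this is $\theta_i$, and the array is admissible.
\end{proof}

We shall repeatedly use the elementary inequality that also underlies the tail bounds of \cite{MRu,KK}. For a finite collection of nonnegative rows $x_t$, call $\mu_i=\sum_tx_{t,i}^k$ its \emph{column masses}. Then
\begin{equation}\label{Mink}
\min\{|\mu|,H(\mu)\}\le\sum_t\Big(\sum_ix_{t,i}\Big)^k\le\max\{|\mu|,H(\mu)\}.
\end{equation}
For $k\ge1$ we have $|\mu|\le H(\mu)$, and \eqref{Mink} follows from the superadditivity of $x^k$ and Minkowski's inequality. For $k\le1$ these inequalities are reversed. Probabilities can be absorbed by rescaling the rows, so \eqref{Mink} also applies to expectations over finitely many outcomes. For $k\ge1$ the function $H$ is concave and homogeneous of degree one, hence superadditive.

We prove Theorem \ref{T3} first, since Theorem \ref{T2} uses it.

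\subsection{Proof of Theorem \ref{T3}}\label{P3}

Define $\Lambda$ by \eqref{Lam} for all nonnegative arguments. The vectors $E(a(Q),b(Q),L(Q))$ form the convex hull of a compact subset of $\mathbb R^{2d+1}$, and this hull is compact. So the maximum is attained and $\Lambda$ is upper semicontinuous. By Carath\'eodory's theorem, $2d+2$ values of $Q$ suffice. Clearly $\Lambda$ is nondecreasing in each argument.

\paragraph{\textbf{The bound}}
Let $\sigma=\sum_j\sigma(Q^{(j)})\in K_0$ have margins $(a',b')$, with all $Q^{(j)}\ne0$. Let $Q$ equal $Q^{(j)}/A(Q^{(j)})^{1/k}$ with probability $A(Q^{(j)})/A$. Its row sums are at most $1$, and $E\sigma(Q)=\sigma/A$.

For each column, keep one row in which that column is maximal. Delete all other rows and pad with zero rows to get $Q'\in\mathcal Q$. Then $a(Q')=a(Q)$, and the deleted rows have expected column masses $b'/A-Eb(Q')\ge0$. By \eqref{Mink},
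\[
\frac{A+B}A=EL(Q)\le EL(Q')+H\big(b'/A-Eb(Q')\big)\le\Lambda(a'/A,\,b'/A).
\]
By upper semicontinuity, the inequality between the outer terms extends to all $\sigma\in K$ with $A>0$. On $K(a,b)$ we have $A\ge\max_ia_i=1$, and so $(A+B)/A\le\Lambda(a,b)$. Lemma \ref{L1} gives $1/\theta\le\Lambda(a,b)$ for all $\theta\in\Theta$.

\paragraph{\textbf{Attainment}}
Let $Q$ be a maximizer in \eqref{Lam} with finitely many values. We first turn the constraint $Ea(Q)\le a$ into an equality. Consider the following operation on column $i$: replace one maximal entry by $0$, and append the $i$th unit vector $e_i$ as a new row. It sets $a_i(Q)$ to $1$ and leaves $b(Q)$ and the other $a_j(Q)$ unchanged. Row sums stay at most $1$. The value $L(Q)$ does not decrease, since the old row loses at most $1$ and the new row contributes $1$.

For each $i$ with $Ea_i(Q)<a_i$, apply this operation with probability $(a_i-Ea_i(Q))/(1-Ea_i(Q))$, independently of everything else. The resulting random matrix $\widehat Q$ satisfies
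\[
Ea(\widehat Q)=a,\qquad Eb(\widehat Q)=Eb(Q),\qquad A(\widehat Q)\le1,\qquad EL(\widehat Q)\ge EL(Q).
\]
Therefore
\begin{equation}\label{opt}
\sigma=E\sigma(\widehat Q)+\delta(b-Eb(Q))
\end{equation}
belongs to $K_1(a,b)$ and has $A\le1$ and $A+B\ge\Lambda(a,b)$. By the bound above, both are equalities. Lemma \ref{L2} shows that $1/\Lambda(a,b)\in\Theta$, so it is the least element of $\Theta$. \qed

\subsection{Proof of Theorem \ref{T2} and Remark \ref{R1}}\label{P2}

\paragraph{\textbf{The bounds}}
Let $\sigma=\sum_j\sigma(Q^{(j)})$ have margins $(a',b')$. Select in each $Q^{(j)}$ one row with the largest sum. The selected rows have column masses at most $a'$, and the other rows have column masses at least $b'$. Apply \eqref{Mink} to these two collections and to their union, and pass to the closure. On $K(a,b)$ we obtain
\[
\max_ia_i\le A\le\max\{|a|,H(a)\},\qquad B\ge\min\{|b|,H(b)\},
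\]
and also $A+B\le|a+b|$ if $k\le1$. By Lemma \ref{L1}, all $\theta\in\Theta$ satisfy the stated bounds.

\paragraph{\textbf{Attainment}}
Regard a vector as a matrix with one row, and put
\begin{equation}\label{four}
\alpha_{\rm c}=\sigma(a^{1/k}),\quad \alpha_{\rm s}=\sum_i\sigma(a_i^{1/k}e_i),\quad
\beta_{\rm c}=\delta(b),\quad \beta_{\rm s}=\sum_i\delta(b_ie_i).
\end{equation}
The subscripts indicate whether the columns are combined or separate. The ratio $A/(A+B)$ equals \eqref{up} at $\alpha_{\rm s}+\beta_{\rm c}$ if $k\le1$, and at $\alpha_{\rm c}+\beta_{\rm s}$ if $k\ge1$. It equals $\max_ia_i/|a+b|$ at $\sigma(\operatorname{diag}(a^{1/k}))+\beta_{\rm s}$. For $k>1$ the lower endpoint is attained at \eqref{opt}. All these vectors lie in the convex set $K_1(a,b)$, on which the ratio is continuous. So it takes every value in $[\theta_-,\theta_+]$, and Lemma \ref{L2} applies.

\paragraph{\textbf{Interior points}}
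The ratio maps the convex set $K_0(a,b)$ onto an interval. It therefore suffices to show that $K_0(a,b)$ is dense in $K_1(a,b)$. Given $\sigma\in K_1(a,b)$, replace each term $\delta(y)$ by $\sigma(Q_{y,N})$ from \eqref{flat}, and multiply the whole sum by $1-\varepsilon$. For large $N$ the margins become $(a-a',b-b')$ with $a_i'>0$ and $b_i'\ge0$.

For each $i$, add $\sigma(Q)$ for a matrix $Q$ whose only nonzero column is the $i$th. Its entries are $(a_i')^{1/k}$ and $M$ copies of $(b_i'/M)^{1/k}$, where $M>b_i'/a_i'$. This restores the margins and changes each coordinate by at most $|a'+b'|$ in total. Letting $N\to\infty$ and then $\varepsilon\to0$ proves density.

\paragraph{\textbf{Maxima}}
By \eqref{AB}, on $K(a,b)$ we have $\max_ia_i\le A^*\le|a|$, $B^*\ge\max_ib_i$ and $A^*+B^*\le|a+b|$. This gives \eqref{ES}. The two endpoints are attained at $\sigma(\operatorname{diag}(a^{1/k}))+\beta_{\rm s}$ and $\alpha_{\rm s}+\beta_{\rm c}$, and the intermediate values follow by convexity. \qed

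\subsection{Proof of Corollary \ref{C1}}

1. On $\mathcal Q$ we have $L(Q)\le d$, so $\Lambda\le d+H(b)$. The identity matrix gives equality.

2. Consider \eqref{opt}. Since $a_1(\widehat Q)\le1$ and $Ea_1(\widehat Q)=1$, the matrix $\widehat Q$ has a row $(1,0)$ almost surely. Among the other rows, to which we may add a zero row, choose a row $(x_1,x_2)$ in which column $2$ is maximal. Then $Ex_2^k=a_2$ and $r:=Ex_1^k\le b_1$. By \eqref{Mink}, $E(x_1+x_2)^k\le\min\{1,H(r,a_2)\}$. The remaining rows, together with the row $(b-Eb(Q))^{1/k}$ that represents the last term of \eqref{opt}, have expected column masses $(b_1-r,b_2)$. Hence
\[
\Lambda\le1+\min\{1,H(r,a_2)\}+H(b_1-r,b_2).
\]
For $r\ge(1-a_2^{1/k})^k$ the minimum equals $1$ and the right-hand side decreases in $r$. For smaller $r$ the minimum equals $H(r,a_2)$. The function $H(r,a_2)+H(b_1-r,b_2)$ is concave on $[0,b_1]$. By superadditivity it is largest at $r=\theta_2b_1$, where the two arguments are proportional. So the bound is largest at $r=r_0$. It is attained in \eqref{Lam} by the nonrandom matrix with rows $(1,0)$ and $(r_0^{1/k},a_2^{1/k})$.

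3. The numbers $a_i^{1/k}$ lie in $(0,1]$. Let one that equals $1$ form a group by itself. Collect the others greedily into groups with sums in $[1,2)$, until less than $1$ is left. If there are $m$ groups in all, then $s<1+2(m-1)+1=2m$. Scale each group down to sum $1$ and place it in its own row, each number in its own column. This gives $Q\in\mathcal Q$ with $a(Q)\le a$, $b(Q)=0$ and $L(Q)=m>s/2$, which proves the lower bound.

For the upper bound, take a maximizer $Q$ with finitely many values and mark one maximal entry in each column. Write the $t$th row sum as $x_t+y_t$, where $x_t\le1$ is the sum of its marked entries. Then $(x_t+y_t)^k\le2^{k-1}(x_t+y_t^k)$. By Jensen's inequality $E\sum_tx_t\le s$, and by \eqref{Mink} $E\sum_ty_t^k\le H(Eb(Q))$. The superadditivity of $H$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T4}}

Here $a=z^k$ and $b=0$, so $\theta_+=1$. The statement about i.i.d.\ columns follows from Section \ref{P2} and Lemma \ref{L2}. In \eqref{Lam} each column of $Q$ now has at most one nonzero entry, say $x_i$. Grouping the columns by the row in which this entry lies gives \eqref{primal}.

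\paragraph{\textbf{Duality}}
Let $G(w)$ be the expression in braces in \eqref{dual}. H\"older's inequality gives
\[
\sum_{i\in J}w_i^{1-k}x_i^k\ge w(J)^{1-k}x(J)^k,
\]
with equality when $x$ is proportional to $w$ on $J$. Maximizing separately on each group, we get
\begin{equation}\label{G}
G(w)=\max\Big\{\sum_{J\in\mathcal P}x(J)^k+\sum_iw_i^{1-k}(z_i^k-x_i^k)\Big\},
\end{equation}
where the maximum is over nonrandom $(\mathcal P,x)$ with $x\ge0$ and $x(J)\le1$ for $J\in\mathcal P$. Taking expectations shows that $\Lambda(a,0)\le G(w)$.

Conversely, $\Lambda(\cdot,0)$ is finite and nondecreasing on $[0,\infty)^d$. It is concave, because feasible laws can be mixed. So it has a supergradient $p\ge0$ at the interior point $a$. For every pair in \eqref{G},
\[
\sum_{J\in\mathcal P}x(J)^k\le\Lambda(x^k,0)\le\Lambda(a,0)+\sum_ip_i(x_i^k-z_i^k).
\]
The choice $w_i^{1-k}=p_i+\varepsilon$ gives $G(w)\le\Lambda(a,0)+\varepsilon|a|$. This proves \eqref{dual}.

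\paragraph{\textbf{Item 1}}
Take $\kappa(z)$ disjoint groups with $z(J)\ge1$, scale each down to sum $1$, and set the other $x_i$ to zero. Then \eqref{primal} gives $1/\theta_-\ge\kappa(z)$. Next take $w=k^{1/(k-1)}z$ in \eqref{dual}. Since $\sum_{J\in\mathcal P}z(J)=|z|$, we obtain
\begin{equation}\label{gap}
\frac1{\theta_-}\le\frac{|z|}k+\max_{\mathcal P}\sum_{J\in\mathcal P}\Big(1-\frac{z(J)^{1-k}}k\Big)_+
=|z|-\min_{\mathcal P}\sum_{J\in\mathcal P}\varphi(z(J)),
\end{equation}
where
\[
\varphi(s)=\min\{(1-1/k)s,\ \psi(s)\},\qquad \psi(s)=(1-1/k)s+s^{1-k}/k-1 .
\]
We have $\psi(1)=\psi'(1)=0$ and $\psi''(s)=(k-1)s^{-k-1}>0$. So $\varphi\ge0$ on $(0,\infty)$, with equality only at $s=1$. Thus $1/\theta_-\le|z|$, and equality requires a partition with all $z(J)=1$. If such a partition exists, then $\kappa(z)=|z|$ and equality holds.

\paragraph{\textbf{Item 2}}
Let $1<k<k'$. By Lyapunov's inequality, a pair that is feasible in \eqref{primal} for $k'$ is feasible for $k$. Also $x(J)^k\ge x(J)^{k'}$. This proves monotonicity. The partition into singletons with $x=z$ gives $1/\theta_-\ge\sum_iz_i^k$, which tends to $|z|$ as $k\downarrow1$.

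Finally, choose $\gamma\in(0,1)$ such that no sum $z(J)$ lies in $(\gamma,1)$, and take $w=z/\gamma$ in \eqref{dual}. A group with $z(J)<1$ contributes $0$, and any other group contributes at most $1$. Hence
\[
\kappa(z)\le1/\theta_-\le\kappa(z)+\gamma^{k-1}|z|,
\]
which gives the limit as $k\to\infty$. \qed

\subsection{Proof of Corollary \ref{C2}}

By Theorem \ref{T4}, $1/|z|\in\Theta$ if and only if the weights split into groups of sum $1$. So the problem is in NP.

An instance of \textsc{3-Partition} consists of an integer $D$ and $3m$ integers in $(D/4,D/2)$ with sum $mD$. The question is whether they split into $m$ groups of sum $D$. This problem is NP-complete even when $D$ is bounded by a polynomial in $m$ \cite{GJ}. Take as weights these integers divided by $D$, together with one weight equal to $1$. If the answer is yes, then $1/\theta_-=|z|=m+1$.

If the answer is no, every partition has a group whose sum $s$ satisfies $s\ge1/D$ and $|s-1|\ge1/D$. Put $c_k=(k-1)2^{-k-2}$. Since $\psi$ is convex and $\psi''\ge2c_k$ on $(0,2]$, we have $\psi(s)\ge c_kD^{-2}$. Also $(1-1/k)s\ge c_kD^{-2}$. By \eqref{gap},
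\[
1/\theta_-\le m+1-c_kD^{-2}.
\]
This proves strong NP-hardness. It also shows that an approximation of $\theta_-$ with an inverse polynomial relative error distinguishes the two cases. \qed

\subsection{Proof of Theorem \ref{T5}}\label{P5}

We have $\max_ix_i\le\Sigma(x)\le d\max_ix_i$, and both functionals in \eqref{AB} are monotone in $h$. Therefore, on $K$,
\[
A^*\le A\le d^kA^*,\qquad B^*\le B\le d^kB^* .
\]
Hence $d^{-k}A^*B\le AB^*\le d^kA^*B$. Dividing by $(A+B)(A^*+B^*)$ and applying Lemma \ref{L1} gives \eqref{odds}.

Conversely, let $(\theta,\theta^*)\in(0,1]^2$ satisfy \eqref{odds}. There are $\lambda,\mu\in[1,d^k]$ with $\lambda\theta^*(1-\theta)=\mu\theta(1-\theta^*)$. Form the four vectors \eqref{four} with $a=b=(1,\dots,1)$. Their coordinates $(A,A^*,B,B^*)$ are
\[
(d^k,1,0,0),\qquad(d,d,0,0),\qquad(0,0,d^k,1),\qquad(0,0,d,d).
\]
Some nonnegative combination $\sigma\in K_1$ of them has
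\[
(A,A^*,B,B^*)=\big(\lambda\theta^*,\ \theta^*,\ \mu(1-\theta^*),\ 1-\theta^*\big).
\]
Then $A/(A+B)=\theta$ and $A^*/(A^*+B^*)=\theta^*$. The margins $(a_i,b_i)$ of $\sigma$ do not depend on $i$, and $a_i>0$. So they correspond to equal weights and equal indices $\theta_i\in(0,1]$, and Lemma \ref{L2} provides the array. \qed

\subsection{Proof of Theorem \ref{T6}}

We first show that Lemma \ref{L1} holds with $z=(c,\dots,c)$ and with $S_n,S_n^*$ in place of $Y_n(z),Y_n^*(z)$. We have $0\le S_n-Y_n(z)\le R_n$ and $0\le S_n^*-Y_n^*(z)\le R_n$. Let $f_n$ be $\tau_n^h$ or $\pi_n^h$, where $h$ is the sum or the maximum, and let $\tilde f_n$ be the corresponding function for $S_n$ or $S_n^*$. For $\varepsilon\in(0,1/2)$ and $v\ge1$,
\[
f_n(v)\le\tilde f_n(v)\le f_n(v-\varepsilon)+nP\{R_1>\varepsilon u_n\},
\]
and the last term tends to zero by \eqref{rem}. So $\tilde\tau_n^h$ satisfies \eqref{C} for $v\ge1$. Consequently, \eqref{lin} holds for $\tilde\pi_n^h$ and $\tilde\tau_n^h$ whenever $S_n$ or $S_n^*$, respectively, has extremal index $\theta_h$.

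Since $f_n$ is nonincreasing,
\[
\int_1^V\big(f_n(v-\varepsilon)-f_n(v)\big)\,dv\le\varepsilon f_n(1/2).
\]
Hence $\langle\tilde f_n-f_n\rangle\to0$ for fixed $V$, and \eqref{lin} holds for $\pi_n^h$ and $\tau_n^h$ with the same $\theta_h$. The rest of the proof of Lemma \ref{L1} is unchanged.

The bounds on $K(a,b)$ from Sections \ref{P3}, \ref{P2} and \ref{P5} now show that the index of $S_n$ lies in $\Theta$, that the index of $S_n^*$ satisfies \eqref{ES}, and that \eqref{odds} holds. All values in the two ranges occur with $R_n=R_n^*=0$. The displayed endpoints follow from Theorem \ref{T2}, item 1 of Corollary \ref{C1} and \eqref{ES}, after normalizing to $a_i=1$ and $b_i=(1-\vartheta)/\vartheta$. \qed

\end{document}
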